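# The Information Complexity of Support Vector Machines Lies a Logarithm Below the VC Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the order of the information complexity of support vector machine (SVM) algorithms under Vapnik's moment condition: for some $p>2$, the $L^p$ norm of the loss of each hypothesis is at most $\tau$ times its risk. Under this condition Kon bounded the complexity of relative error $\eta$ in $d$ dimensions by $O(\tau^2 d\,\eta^{-2}\ln(1/\eta))$. We show that the logarithm belongs in the denominator. For fixed $p$ and $\tau$ and a fixed confidence level, the SVM needs only $O\big(d\,\eta^{-2}/\ln\min(d,1/\eta)\big)$ examples. This is below the order $d\,\eta^{-2}$ that is optimal for general VC classes. The bound holds for every convex loss, and the factor $\tau^2$ improves to $\tau^{p/(p-1)}$. We prove a matching lower bound for all algorithms that output affine functions, and show that the gain disappears at $p=2$.

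## 1. Introduction

This paper concerns the number of random examples that an SVM needs in order to nearly minimize its risk. We use the information-based complexity formulation of statistical learning given by Kon (2012), in which each example has unit cost.

### 1.1 Complexity bounds in learning theory

Let $\rho$ be an unknown distribution of pairs $(\mathbf x,y)\in\mathbb R^d\times\{\pm1\}$, and let $G_1$ be the space of affine functions. For $g\in G_1$ write $L_g=(1-yg(\mathbf x))_+$ for the hinge loss and $R(g)=E_\rho L_g$ for the risk. Let $J=\inf_{G_1}R$. We seek $g$ with $R(g)\le J+\epsilon$, and call $\eta=\epsilon/J$ the *relative error*. The only assumption is that of Vapnik (1998): for some $p>2$,

$$\|L_g\|_p\le\tau R(g)<\infty\qquad\text{for every hypothesis } g.\tag{1.1}$$

Kon (2012, Theorem 4.2) shows that at a fixed confidence level the information complexity satisfies

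$$n\le C_p\,\tau^2\,\frac{d\,\ln(1/\eta)}{\eta^2}\qquad(\eta\to0).\tag{1.2}$$

He then removes the logarithm for polynomial losses, a class that excludes the hinge loss.

**Related work:** The relative deviation inequalities behind (1.2) were given complete proofs by Cortes, Greenberg and Mohri (2013), and were refined by Cortes, Mohri and Suresh (2020). For bounded losses, chaining removes the logarithm and gives the order $d/\epsilon^2$ (Talagrand, 1994; Li, Long and Srinivasan, 2001). Methods for heavy-tailed losses (Brownlees, Joly and Lugosi, 2015; Oliveira and Resende, 2023) bound the error by chaining functionals or empirical process suprema. Without curvature of the risk, the usual estimates of these give at best the same order. Carmon, Livni and Yehudayoff (2023) obtain $\tilde O(d/\epsilon+1/\epsilon^2)$ for convex losses that are 1-Lipschitz on the unit ball. For isotropic features the Lipschitz constant is at least $\sqrt d$, and their second term is again $d/\epsilon^2$.

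For classification error, Bousquet, Hanneke, Moran and Zhivotovskiy (2020) proved that the SVM is optimal on separable data. Mathiasen, Qian and Zhivotovskiy (2026) found an optimal algorithm for the nonseparable case. For the 0-1 loss the best constant in (1.1) satisfies $\tau^{p/(p-1)}=1/J$, so their optimal complexity has order $\tau^{p/(p-1)}d/\eta^2$.

**Results:** We show that convex losses do better than this. For the hinge loss and failure probability $\delta$, the complexity under (1.1) is

$$n\asymp\frac{\tau^{p/(p-1)}}{\eta^2}\left(\frac{d}{\ln\min(d,1/\eta)}+\ln\frac1\delta\right).\tag{1.3}$$

This holds for small $\eta$ and for $\tau$ between a constant and a power of $d$; Corollary 4.4 gives the exact range. The upper bound (Theorem 4.1) is not asymptotic. It applies to every $\tau$, every convex loss and every finite dimensional hypothesis space. For fixed $\delta$ the ordinary SVM attains (1.3), and for all $\delta$ so does an SVM that discards $O(\ln(1/\delta))$ examples. We know of no earlier bound under (1.1) that is $o(d/\eta^2)$.

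### 1.2 The source of the gain

Informally, an error of order $\sqrt{d/n}$ requires the risk to be nearly flat on a large set of hypotheses. On such a set a convex loss is nearly affine in the hypothesis, and it is also non-negative. When $p>2$, condition (1.1) forces the relevant random affine functions to have Gaussian tails out to order $\sqrt{\ln d}$ standard deviations. They can stay nearly non-negative only if their standard deviations are small.

The proof uses several older ideas. Splitting a convex loss into its tangent and a non-negative remainder follows Carmon, Livni and Yehudayoff (2023). Averaging over homothetic copies of a convex body is a standard covering device; see Rogers and Zong (1997), and Hartzoulaki's covering estimate in Brazitikos et al. (2014). We exploit non-negativity through Riesz products, as in the classical proof of Sidon's theorem (Zygmund, 1959). A similar square root of a logarithm governs volumes of polytopes (Ball and Pajor, 1990). Trimming to obtain high confidence is also standard (see Oliveira and Resende, 2023).

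## 2. Notation and definitions

### 2.1 Information, algorithm, error

Let $G$ be a linear space of dimension $D\ge1$ of measurable functions on a feature space. For the SVM, $G=G_1$ and $D=d+1$. Let $L(t,y)\ge0$ be finite, measurable and convex in $t$. For $z=(\mathbf x,y)$ put $L_g(z)=L(g(\mathbf x),y)$.

The information is $N\rho=(z_1,\dots,z_n)$, drawn iid from $\rho$. We write $Pf=\int f\,d\rho$ and $P_nf=\frac1n\sum_if(z_i)$, so that $R(g)=PL_g$. The symbols $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to $L^p(\rho)$ and $L^2(\rho)$, while $|\cdot|$ is the Euclidean norm. Let $\mathcal P_{p,\tau}$ be the set of $\rho$ that satisfy (1.1) on $G$ and have $J=\inf_GR>0$.

**Algorithms:** For an integer $r\ge0$ define

$$\widehat R_r(g)=\frac1n\min_{|I|\le r}\sum_{i\notin I}L_g(z_i).$$

Let $\phi_r$ be any algorithm that returns $\widehat g\in G$ with $\widehat R_r(\widehat g)\le\inf_G\widehat R_r+\eta J/8$. Exact minimizers qualify, and for the hinge loss they always exist. Thus $\phi_0$ includes the SVM.

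**Parameters:** Throughout, $0<\eta\le1$ and $0<\delta\le1/2$, and $p>2$ unless stated otherwise. The letters $c,C$ denote positive constants depending only on $p$, which may change between occurrences. Define

$$p'=\frac p{p-1},\qquad \beta=1-\frac{p'}2,\qquad Q=\tau^{p'},\qquad
\Lambda=\max\left\{1,\ \ln\min\left(\frac1\eta,\frac{D^{1-2/p}}{Q}\right)\right\}.\tag{2.1}$$

Then $0<\beta<1/2$, $Q\ge1$ and $\tau^p=Q^{p-1}$. Also $\Lambda\le\ln(e/\eta)$, so $\Lambda\eta\le1$. Hölder's inequality gives

$$\|f\|_2\le\|f\|_1^{\beta}\,\|f\|_p^{p'/2}.\tag{2.2}$$

### 2.2 Standard inequalities

Let $\nu(f)=n^{-1/2}\sum_i\varepsilon_if(z_i)$, where the $\varepsilon_i$ are independent random signs. If $U\subset L^2(\rho)$ is a finite dimensional subspace, expansion in an orthonormal basis gives

$$E\sup_{u\in U,\ \|u\|_2\le1}\nu(u)\le\sqrt{\dim U}.\tag{2.3}$$

We also use the following known facts. Our function classes depend continuously on a finite dimensional parameter, so all suprema are measurable.

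**(A) Symmetrization and contraction** (Shalev-Shwartz and Ben-David, 2014, Chapter 26). We have $E\sup_f(P-P_n)f\le2n^{-1/2}E\sup_f\nu(f)$. If $\chi$ is 1-Lipschitz, then $E\sup_f\nu(\chi\circ f)\le E\sup_f\nu(f)$.

**(B) Concentration** (Bousquet, 2002). Suppose the functions $f$ take values in $[0,M]$ and have variance at most $\sigma^2$. Then $S=\sup_f(P-P_n)f$ satisfies $S\le2ES+\sigma\sqrt{2u/n}+2Mu/n$ with probability at least $1-e^{-u}$.

**(C) A VC bound** (van der Vaart and Wellner, 1996, Theorem 2.6.7, with Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1). Take two classes of $[0,M]$-valued functions whose subgraphs have VC dimension at most $V$. Let $f$ range over a set of differences of their members, with $Pf^2\le\sigma^2\le M^2$. Then, with $l=\ln(2M/\sigma)$,

$$E\sup_f|(P-P_n)f|\le C\big(\sigma\sqrt{Vl/n}+MVl/n\big).$$

**(D) The Fuk–Nagaev inequality** (Nagaev, 1979). For $u>0$,

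$$\Pr\{(P_n-P)f>u\}\le\frac{C\|f\|_p^p}{n^{p-1}u^p}+\exp\left(-\frac{cnu^2}{\|f\|_2^2}\right).$$

**(E) Borell's lemma** (see Brazitikos et al., 2014, Chapter 2). If $W$ is uniform on a convex body, then $E|W\cdot x|\ge2c_0\big(E(W\cdot x)^2\big)^{1/2}$ for all $x$, where $c_0>0$ is absolute.

## 3. Convergence rates of empirical risks

### 3.1 Preliminaries

Fix $\rho\in\mathcal P_{p,\tau}$ and rescale the loss so that $J=1$. Let $K\subset G$ be a compact convex set with non-empty interior on which $R\le1+\eta$.

Choose affine coordinates $w\in\mathbb R^D$ on $G$ in which the uniform distribution on $K$ has mean $0$ and identity covariance. Then $L_w(z)=\ell_z(w\cdot x)$, where $x=x(z)\in\mathbb R^D$ and $\ell_z\ge0$ is convex. By (1.1) and (2.2),

$$\|L_w\|_1\le2,\qquad\|L_w\|_p\le2\tau,\qquad\|L_w\|_2\le2\sqrt Q\qquad(w\in K).\tag{3.1}$$

Let $s=1/(2\Lambda)$ and $K^\circ=\{w\in K:|w|\le2\sqrt D\}$. For $a\in K$ define the *cell*

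$$K_a=\{w\in K:\ a\in sw+(1-s)K^\circ\}.$$

The first lemma lets us work in one cell at a time.

**Lemma 3.1:** *For any random continuous function $S$ on $K$ and any real $u$,*

$$\Pr\{\max_KS>u\}\le\tfrac43e^{D/\Lambda}\sup_{a\in K}\Pr\{\max_{K_a}S>u\}.$$

**Proof:** Markov's inequality gives $\operatorname{vol}K^\circ\ge\frac34\operatorname{vol}K$. For $w\in K$, the set of $a$ with $w\in K_a$ is $sw+(1-s)K^\circ\subset K$. Its relative volume is at least $\frac34(1-s)^D\ge\frac34e^{-D/\Lambda}$. Whenever $\max_KS>u$, at least this fraction of the points $a$ therefore have $\max_{K_a}S>u$. Now apply Fubini's theorem. □

Until the end of Section 3.3 we fix a non-empty cell $K_a$ and a point $w_0\in K_a$. We linearize the loss at $a/2$. With $\ell'_z$ the right derivative, set

$$u_h(z)=\ell_z'(a\cdot x/2)\,h\cdot x,\qquad\lambda_w=L_{a/2}+u_{w-a/2},\qquad\Delta_w=L_w-\lambda_w\ge0.$$

Convexity and non-negativity of the loss give

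$$|u_h|\le L_{a/2+h}+L_{a/2-h}.\tag{3.2}$$

Hence $U=\{u_h:h\in\mathbb R^D\}$ is a subspace of $L^p(\rho)$ of dimension at most $D$.

**Lemma 3.2:** *For $w\in K_a$,*

$$\|\Delta_w\|_1\le4\Lambda\eta,\qquad\|\Delta_w\|_2\le8\Lambda\eta^\beta\sqrt Q,\qquad\|u_{w-w_0}\|_2\le C\sqrt Q,\qquad|w-w_0|\le8\Lambda\sqrt D.$$

**Proof:** Write $a=sw+(1-s)w^\circ$ with $w^\circ\in K^\circ$. Then $a/2=\frac s2w+(1-\frac s2)w'$, where $w'=\frac{1-s}{2-s}w^\circ$ lies in $K$ because $0\in K$. The function $\lambda_w$ is affine in $w$ and $\Delta_{w'}\ge0$, so

$$0\le\tfrac s2\Delta_w\le\tfrac s2L_w+(1-\tfrac s2)L_{w'}-L_{a/2}.$$

The right side has mean at most $(1+\eta)-1$, which proves the first bound. Dropping $L_{a/2}$ gives $\|\Delta_w\|_p\le8\Lambda\tau$, and (2.2) gives the second bound.

The third follows from $u_{w-w_0}=\lambda_w-\lambda_{w_0}$, (3.1) and $\Lambda\eta^\beta\le C$. Finally, $K_a\subset(a-(1-s)K^\circ)/s$, a set of diameter at most $4\sqrt D/s$. □

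### 3.2 Equivalence of norms

Condition (1.1) concerns losses. We now transfer it to the linear space $U$, apart from directions that contribute little. This is the step that uses (1.1) for hypotheses outside $K$. Put $\gamma=e^{-\Lambda/4}$.

**Lemma 3.3:** *There is an orthogonal decomposition $U=U_1\oplus U_2\oplus U_3$ in $L^2(\rho)$, with projections $\pi_1,\pi_2,\pi_3$, such that*

1. $\|u\|_p\le C\tau\gamma^{-1}\|u\|_2$ *for* $u\in U_1$;
2. $\dim U_2\le\gamma D$;
3. $\|\pi_3u_h\|_2\le\sqrt{\gamma Q/D}\,|h|$ *for* $h\in\mathbb R^D$.

**Proof:** Let $W$ be uniform on $K$ and let $\bar L(z)=E_WL_W(z)$, so that $P\bar L\le2$. We claim that

$$\ell_z(t)\le2\bar L(z)\qquad\text{whenever }|t|\le c_0|x|.\tag{3.3}$$

This is clear if $x=0$. Otherwise $T=W\cdot x$ has mean zero, and $E|T|\ge2c_0|x|$ by (E). The variable

$$\psi=1+\frac{t}{E|T|}\,(\operatorname{sgn}T-E\operatorname{sgn}T)$$

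lies in $[0,2]$ and satisfies $E\psi=1$ and $E\psi T=t$. Jensen's inequality gives $\ell_z(t)\le E\psi\ell_z(T)\le2\bar L(z)$, as claimed.

The positive semidefinite matrix $P\big(xx^T|x|^{-2}1_{x\ne0}\big)$ has trace at most 1. Let $F$ be spanned by its eigenvectors with eigenvalue at most $1/(\gamma D)$. Then $\dim F^\perp\le\gamma D$.

Take $h\in F$ with $|h|\le c_0\sqrt{\gamma D/(4Q)}$. By Chebyshev's inequality,

$$\rho\{|h\cdot x|>c_0|x|\}\le1/(4Q).$$

We use (3.3) off this set, and Hölder's inequality with (1.1) on it, to obtain

$$R(h)\le4+\tau R(h)(4Q)^{-1/p'}\le4+R(h)/2.$$

Thus $R(\pm h)\le8$, and convexity gives $R((a\pm h)/2)\le5$. Applying (3.2) to $h/2$ and using (1.1) again, we find $\|u_h\|_p\le20\tau$. By homogeneity,

$$\|u_h\|_p\le C\tau\sqrt{Q/(\gamma D)}\,|h|\qquad(h\in F).\tag{3.4}$$

Next diagonalize the quadratic form $\|u_h\|_2^2$ on $F$. Write $F=F_0\oplus F_1$, where the eigenvalues are at most $\gamma Q/D$ on $F_0$ and larger on $F_1$. Let $U_1$ be the image of $F_1$ under $h\mapsto u_h$. On $F_1$ we have $|h|\le\sqrt{D/(\gamma Q)}\,\|u_h\|_2$, so (3.4) gives statement 1.

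Let $U_2$ be the orthogonal complement of $U_1$ in the image of $F_1\oplus F^\perp$. This gives statement 2. Let $U_3$ be the orthogonal complement of $U_1\oplus U_2$ in $U$. Then $\pi_3u_h=\pi_3u_{h_0}$, where $h_0$ is the Euclidean projection of $h$ on $F_0$. This gives statement 3. □

### 3.3 The logarithmic gain

Inequality (2.3) bounds the Rademacher average of the functions $\lambda_w$ by $C\sqrt{QD}$. We improve this by a factor $\sqrt\Lambda$.

**Lemma 3.4:** *If $n\ge QD$, then $E\max_{w\in K_a}\nu(\lambda_w)\le C\sqrt{QD/\Lambda}$.*

**Proof:** Since $E\nu(\lambda_{w_0})=0$, we may replace $\lambda_w$ by $u_{w-w_0}$. If $\Lambda=1$, the claim follows from (2.3) and Lemma 3.2. So assume $\Lambda>1$. Then

$$\eta\le e^{-\Lambda},\qquad QD^{2/p-1}\le e^{-\Lambda}=\gamma^4.\tag{3.5}$$

By (2.3) and Lemmas 3.2 and 3.3, the components in $U_2$ and $U_3$ contribute at most $C\Lambda\sqrt{\gamma QD}\le C\sqrt{QD/\Lambda}$. It remains to treat $U_1$.

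**The kernel:** Let $(e_j)$ be an orthonormal basis of $U_1$, and put

$$k(z,z')=\sum_je_j(z)e_j(z'),\qquad\sigma(z)^2=k(z,z),\qquad X(z)=\frac1{\sqrt n}\sum_i\varepsilon_ik(z,z_i).$$

Then $\nu(\pi_1u)=\langle X,u\rangle$ for $u\in U$. Moreover,

$$\langle k(z,\cdot),k(z',\cdot)\rangle=k(z,z'),\qquad|k(z,z')|\le\sigma(z)\sigma(z'),\qquad\iint k^2=P\sigma^2\le D,$$

where double integrals are with respect to $\rho\times\rho$. Define

$$\mu(z)=\max\big(\sigma(z),\sqrt{QD}\big),\qquad A=\big\{(z,z'):|k(z,z')|>\gamma\mu(z)\sqrt{QD}\big\}.$$

Lemma 3.3 gives $\|k(z,\cdot)\|_p\le C\tau\gamma^{-1}\sigma(z)$. Using $\sigma^p\le\sigma^2\mu^{p-2}$, $\tau^p=Q^{p-1}$ and (3.5), we obtain

$$\iint_Ak^2\le\iint\frac{|k(z,z')|^p}{(\gamma\mu(z)\sqrt{QD})^{p-2}}\le CD\gamma^{2-2p}\big(QD^{2/p-1}\big)^{p/2}\le C\gamma^2D.\tag{3.6}$$

**The Riesz product:** Put $t=\sqrt{\beta\Lambda/4}$ and $B(z)=\mu(z)/t$. Note that $\gamma t\le1$ and $\sigma/B\le t$. Define

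$$\Pi(z)=\prod_{i=1}^n\left(1-\frac{\varepsilon_ik(z,z_i)}{B(z)\sqrt n}\right),\qquad Y=B(1-\Pi).$$

The part of $Y$ that is linear in the signs is exactly $X$. We show that $Y$ is nearly bounded above by $B$, and that it acts on $U$ almost as $X$ does. This takes three estimates.

First, $E\Pi(z)^2=(1+\sigma^2/(nB^2))^n$ and $E\Pi(z)=1$. Hence

$$E\|Y\|_2^2\le P\big[B^2(e^{\sigma^2/B^2}-1)\big]\le e^{t^2}D.\tag{3.7}$$

Second, let $\tilde\Pi$ be the same product with $k$ replaced by $\tilde k=k1_{A^c}$, and let $\tilde\sigma(z)=\|\tilde k(z,\cdot)\|_2$. Its factors are non-negative, because $|\tilde k|/(B\sqrt n)\le\gamma t\sqrt{QD/n}\le1$. So the negative part of $\Pi$ satisfies $\Pi_-\le|\Pi-\tilde\Pi|$. Since $k\tilde k=\tilde k^2$,

$$E(\Pi-\tilde\Pi)^2=\Big(1+\frac{\sigma^2}{nB^2}\Big)^n-\Big(1+\frac{\tilde\sigma^2}{nB^2}\Big)^n\le e^{t^2}\,\frac{\sigma^2-\tilde\sigma^2}{B^2}.$$

By (3.6),

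$$E\|B\Pi_-\|_2^2\le Ce^{t^2}\gamma^2D.\tag{3.8}$$

Third, $X-Y$ consists of the terms of $B\Pi$ of degree at least two in the signs. With $\omega=k(z,z')/(B(z)B(z'))$, its covariance is

$$\Gamma(z,z')=B(z)B(z')\sum_{j\ge2}\binom nj\Big(\frac\omega n\Big)^j,\qquad\text{so that}\qquad|\Gamma|\le|k|\,|\omega|\,e^{|\omega|}.$$

We have $|\omega|\le t^2$ everywhere and $|\omega|\le\gamma t^2$ off $A$. Thus (3.6) gives $\iint\Gamma^2\le Ct^4e^{2t^2}\gamma^2D$. Let $\pi$ be the orthogonal projection on $U$, and let $k_U$ be its kernel, so that $\iint k_U^2\le D$. By the Cauchy–Schwarz inequality,

$$E\|\pi(X-Y)\|_2^2=\iint\Gamma\,k_U\le Ct^2e^{t^2}\gamma D.\tag{3.9}$$

**Use of non-negativity:** For $w\in K_a$ write

$$\langle X,u_{w-w_0}\rangle=\langle Y,L_w\rangle-\langle Y,\Delta_w\rangle-\langle Y,\lambda_{w_0}\rangle+\langle\pi(X-Y),u_{w-w_0}\rangle.$$

The third term has mean zero and does not depend on $w$. Since $L_w\ge0$ and $Y\le B+B\Pi_-$, the first term is at most $\langle B,L_w\rangle+2\sqrt Q\,\|B\Pi_-\|_2$. By (3.1),

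$$\langle B,L_w\rangle\le\frac{\sqrt{QD}\,\|L_w\|_1+\|\sigma\|_2\|L_w\|_2}{t}\le\frac{4\sqrt{QD}}t.$$

We bound the remaining terms by the Cauchy–Schwarz inequality, Lemma 3.2 and (3.7)–(3.9). This gives

$$E\max_{w\in K_a}\langle X,u_{w-w_0}\rangle\le\sqrt{QD}\left[\frac4t+Ce^{t^2/2}\big(\gamma+\Lambda\eta^\beta+t\sqrt\gamma\big)\right].$$

Here $e^{t^2/2}\sqrt\gamma\le e^{-\Lambda/16}$ and $e^{t^2/2}\eta^\beta\le e^{-7\beta\Lambda/8}$. The bracket is therefore at most $C/\sqrt\Lambda$. □

### 3.4 Error estimates

We keep the normalization $J=1$, and define

$$n_0=Q\left[\frac1{\eta^2}\left(\frac D\Lambda+\ln\frac1\delta\right)+\frac{D\Lambda\ln Q}{\eta^{p'}}\right],\qquad M=64\,Q\,\eta^{-1/(p-1)}.\tag{3.10}$$

**Proposition 3.5:** *If $n\ge Cn_0$, then with probability at least $1-\delta/2$, every $g\in G$ with $R(g)\le1+\eta$ satisfies*

$$P_n\min(L_g,M)\ge R(g)-\eta/8.$$

**Proof:** The risk is finite and convex, hence continuous. So $\{R\le1+\eta\}$ is an increasing union of convex bodies, and it suffices to prove the claim for one such body $K$.

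Let $\chi(u)=\min(u_+,M)$ and $f_w=\chi(L_w)$. For $w\in K$,

$$R(w)-Pf_w\le(2\tau)^p/M^{p-1}\le\eta/16.$$

It remains to show that $\max_K(P-P_n)f_w\le\eta/16$ with probability at least $1-\delta/2$.

Fix a non-empty cell, let $S_a=\max_{K_a}(P-P_n)f_w$, and write $f_w=\chi(\lambda_w)+\psi_w$. We have $n\ge QD$, so (A) and Lemma 3.4 give

$$E\max_{K_a}(P-P_n)\chi(\lambda_w)\le C\sqrt{QD/(n\Lambda)}.\tag{3.11}$$

The remainder satisfies $0\le\psi_w\le\min(\Delta_w,M)$. By Lemma 3.2, $P\psi_w^2\le4M\Lambda\eta\le M^2$.

For fixed $z$ and $u$, the set $\{w:f_w(z)>u\}$ is a union of at most two half-spaces, or is empty or all of $\mathbb R^D$. The same holds for $\chi(\lambda_w)$. An arrangement of $2j$ hyperplanes with $j\ge D$ has at most $(Cj/D)^D$ faces. Hence the subgraphs of both classes have VC dimension at most $CD$. With $l=\ln(2Q/\eta)$, fact (C) gives

$$E\max_{K_a}(P-P_n)\psi_w\le C\left(\sqrt{\frac{M\Lambda\eta Dl}n}+\frac{MDl}n\right).\tag{3.12}$$

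This is at most $\eta/200$ when $n\ge CQD\Lambda l\,\eta^{-p'}$. That condition follows from $n\ge Cn_0$, because $\Lambda^2\ln(2/\eta)\,\eta^{2-p'}\le C$. The right side of (3.11) is also at most $\eta/200$, so $ES_a\le\eta/100$.

Now apply (B) with $\sigma=2\sqrt Q$ and $u=D/\Lambda+\ln(3/\delta)$. Since $n\ge CQu/\eta^2$ and $M\le64Q/\eta$, we get $\Pr\{S_a>\eta/16\}\le e^{-u}$. By Lemma 3.1, the failure probability on $K$ is at most $4\delta/9$. □

## 4. SVM: Complexity bounds

### 4.1 Complexity estimates

Proposition 3.5 controls hypotheses of small risk, and convexity takes care of the others. We now have our main result.

**Theorem 4.1:** *Let $p>2$, let $L\ge0$ be a convex loss, let $\dim G=D$, and let $\rho\in\mathcal P_{p,\tau}$. Define $Q$ and $\Lambda$ by (2.1). If*

$$n\ge C\,Q\left[\frac1{\eta^2}\left(\frac D\Lambda+\ln\frac1\delta\right)+\frac{D\Lambda\ln Q+\delta^{-1/(p-1)}}{\eta^{p'}}\right],\tag{4.1}$$

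*then with probability at least $1-\delta$ the output $\widehat g$ of $\phi_0$ satisfies $R(\widehat g)\le(1+\eta)J$. For $\phi_r$ with $r=\lceil\ln(4/\delta)\rceil$, the same holds without the term $\delta^{-1/(p-1)}$.*

**Proof:** Take $J=1$ and fix $g^*$ with $R(g^*)\le1+\eta/8$. We first show that with probability at least $1-\delta/2$,

$$\widehat R_r(g^*)\le R(g^*)+\eta/8.\tag{4.2}$$

For $r=0$ this follows from (D) and (4.1), since $\|L_{g^*}\|_p\le2\tau$ and $\|L_{g^*}\|_2\le2\sqrt Q$.

For $r=\lceil\ln(4/\delta)\rceil$, put $T=2\tau(e^2n/r)^{1/p}$. Then $\rho\{L_{g^*}>T\}\le r/(e^2n)$. The probability that $r$ or more examples have loss above $T$ is at most $\binom nr(r/(e^2n))^r\le e^{-r}$. Outside this event, $\widehat R_r(g^*)\le P_n\min(L_{g^*},T)$. By Bernstein's inequality, with probability at least $1-e^{-r}$ this is at most

$$R(g^*)+C\sqrt{Qr/n}+C(Qr/n)^{1/p'}\le R(g^*)+\eta/8.$$

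This proves (4.2).

Now assume (4.2) and the conclusion of Proposition 3.5, and suppose $R(\widehat g)>1+\eta$. Some $g$ on the segment from $g^*$ to $\widehat g$ then has $R(g)=1+\eta$. Both $\widehat R_r(g^*)$ and $\widehat R_r(\widehat g)$ are at most $1+3\eta/8$. Let $I$ be the union of the two discarded index sets. By convexity and non-negativity of the loss,

$$P_n\min(L_g,M)\le\frac1n\sum_{i\notin I}L_g(z_i)+\frac{2rM}n\le1+\frac{3\eta}8+\frac{2rM}n\le1+\frac\eta2.$$

Proposition 3.5 bounds the left side below by $1+7\eta/8$, a contradiction. □

Since $p'<2$, the last term of (4.1) is of lower order as $\eta\to0$. Thus for every $d$ and $\tau$, the factor $\tau^2\ln(1/\eta)$ multiplying $d/\eta^2$ in (1.2) is replaced by $\tau^{p'}/\Lambda$.

The proof uses only the inequality $\widehat R_r(\widehat g)\le\widehat R_r(g^*)+\eta J/8$. It therefore also covers the regularized SVM, provided the penalty at $g^*$ is at most $\eta J/8$.

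### 4.2 Optimality of algorithms

We now restrict to the hinge loss and $G=G_1$, with $d\ge2$. Let $\operatorname{comp}(\eta,\delta)$ be the least $n\ge1$ for which some algorithm with range in $G_1$, possibly randomized, has relative error at most $\eta$ with probability at least $1-\delta$ for every $\rho\in\mathcal P_{p,\tau}$. The following construction and Lemma 4.2 also allow $p=2$.

**A family of distributions:** Let $1\le m\le d-1$, and let $\xi\in\mathbb R^m$ be a random vector such that, for all $w$,

$$|\xi|=\sqrt m,\qquad E\xi\xi^T=I,\qquad c|w|\le E|w\cdot\xi|\le(E|w\cdot\xi|^p)^{1/p}\le C|w|.\tag{4.3}$$

Let $v=\kappa\xi$, where $\kappa$ is a random sign with $|E(\kappa\mid\xi)|\le1/2$. Let $y$ be an independent uniform sign, and let $0<q\le1/2$. An example has $\mathbf x=y(0,v)$ with probability $q$ (*first type*), and $\mathbf x=y(1,0)$ otherwise (*second type*). Unused coordinates are zero.

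Write $g(\mathbf x)=(w',w)\cdot\mathbf x+b$. On examples of the first type the loss is $(1-w\cdot v-yb)_+$. This is at most $1+|w\cdot\xi|+|b|$, and given $\xi$, equality holds with probability at least $1/8$. By (4.3), its conditional $L^p$ norm is at most a constant $C_0$ times its conditional mean. On examples of the second type the loss takes two equally likely values. Hence

$$\|L_g\|_p\le(C_0q^{-1/p'}+4)R(g).$$

For $\tau$ above a constant $\tau_0$ we may take $q=(2C_0)^{p'}/Q$, and then (1.1) holds.

Define the *gain*

$$V(w)=1-E(1-w\cdot v)_+=w\cdot Ev-E(w\cdot v-1)_+,\qquad V^*=\sup_wV(w)\in[0,3/4].$$

Jensen's inequality in $y$ gives $R(g)\ge q(1-V(w))$, with equality when $w'=1$ and $b=0$. So $J=q(1-V^*)>0$ and $\rho\in\mathcal P_{p,\tau}$. Also, an output with relative error at most $\eta$ has a coefficient vector $\widehat w$ with

$$V(\widehat w)\ge V^*-\eta.\tag{4.4}$$

Since $1-V(w)\ge\frac14E|w\cdot\xi|$, there is a constant $C_1\ge2$ such that $V(w)<0$ for $|w|>C_1$. With $c_1=(2\pi)^{-1/2}$, define

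$$\Psi(w)=E(|w\cdot\xi|-1)_+,\qquad H(\theta)=\max_{|w|\le C_1}\big(c_1\theta\cdot w-\tfrac34\Psi(w)\big).$$

The function $H$ is convex, non-negative and $C_1$-Lipschitz, and $H(0)=0$. Below, $Z$ denotes a standard Gaussian vector in $\mathbb R^m$.

**Lemma 4.2:** *Let $\alpha>0$ and $\delta\le1/4$. If $\operatorname{comp}(\eta,\delta)\le m/(9q\alpha^2)$, then*

$$h:=EH(\alpha Z/\sqrt m)\le C\big(\eta+\alpha^2+\alpha/\sqrt m\big).$$

**Proof:** Put $s=\alpha/\sqrt m$ and draw $\theta=sZ$. Given $\theta$, let $O=\theta\cdot\xi+\zeta$, where $\zeta$ is an independent standard normal variable. Let $\kappa=\operatorname{sgn}O$ with probability $1/2$, and let $\kappa$ be a uniform sign otherwise. Then $E(\kappa\mid\xi)=\Phi(\theta\cdot\xi)-1/2$, where $\Phi$ is the normal distribution function.

We have $|\Phi(u)-1/2-c_1u|\le u^2$, and each value of $\kappa$ has conditional probability in $[1/4,3/4]$. So for $|w|\le C_1$,

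$$c_1\theta\cdot w-\tfrac34\Psi(w)-e(\theta)\le V(w)\le c_1\theta\cdot w-\tfrac14\Psi(w)+e(\theta),\tag{4.5}$$

where $e(\theta)=C_1(E_\xi(\theta\cdot\xi)^4)^{1/2}$ satisfies $Ee(\theta)\le C\alpha^2$.

Consider a successful algorithm using $n\le m/(9q\alpha^2)$ examples. By (4.4) and (4.5),

$$E\,V(\widehat w)_+\ge\tfrac34E(V^*-\eta)_+\ge\tfrac34(h-C\alpha^2-\eta).\tag{4.6}$$

We now bound the left side from above. Replacing $\widehat w$ by $0$ when $|\widehat w|>C_1$ does not change it. Condition on the pairs $(\xi_i,O_i)$ for examples of the first type, and on all types, labels and coin tosses. This determines $\widehat w$.

Let $S=\sum\xi_i\xi_i^T$, summed over examples of the first type. The posterior law of $\theta$ is Gaussian, with some mean $\widehat\theta$ and covariance $(s^{-2}I+S)^{-1}\preceq s^2I$. Hence $E|(\theta-\widehat\theta)\cdot\widehat w|\le C_1s$, and (4.5) gives

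$$E\,V(\widehat w)_+\le\tfrac13EH(3\widehat\theta)+Cs+C\alpha^2.\tag{4.7}$$

Given $S$, the vector $\widehat\theta$ is centered Gaussian with covariance $s^2I-(s^{-2}I+S)^{-1}\preceq s^4S$. Take $Z$ independent of $S$. Convexity then gives $EH(3\widehat\theta)\le EH(3s^2S^{1/2}Z)$.

We have $ES=nqI$. In the Frobenius norm,

$$E\|S^{1/2}-\sqrt{nq}\,I\|_F^2\le\frac{E\|S-nqI\|_F^2}{nq}\le m^2.$$

It follows that

$$EH(3\widehat\theta)\le EH\big(3s\sqrt{nq}\cdot sZ\big)+3C_1s^2m\le h+C\alpha^2.$$

The last step uses $3s\sqrt{nq}\le1$, together with convexity, $H\ge0$ and $H(0)=0$. Since $3/4>1/3$, comparing (4.6) with (4.7) proves the lemma. □

We apply the lemma to a vector $\xi$ that takes only polynomially many values.

**Theorem 4.3:** *For $p>2$ there are $\tau_0,\eta_0>0$, depending only on $p$, such that for $d\ge2$, $\tau\ge\tau_0$, $\eta\le\eta_0$ and $\delta\le1/8$,*

$$\operatorname{comp}(\eta,\delta)\ge\frac{cQ}{\eta^2}\left(\frac d{\ln\min(d,1/\eta)}+\ln\frac1\delta\right).$$

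**Proof:** First take $m=1$ and $\xi=1$, and consider the two distributions with $E\kappa=\pm2\eta$. Both have $V^*\ge2\eta$. By (4.4), the sign of a successful $\widehat w$ identifies the distribution. The Kullback–Leibler divergence between the two sample laws is at most $Cnq\eta^2$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Hence

$$\operatorname{comp}(\eta,\delta)\ge cQ\eta^{-2}\ln(1/\delta).\tag{4.8}$$

This also proves the theorem for bounded $d$, so we may assume that $m=d-1$ exceeds a large constant.

Let $j=2\lceil p/2\rceil\ge4$. We take $\xi\in\{\pm1\}^m$ to have $j$-wise independent uniform coordinates and at most $N_0=(2m)^j$ possible values. A standard construction (cf. Alon, Babai and Itai, 1986) uses a binary field with between $m$ and $2m$ elements. One evaluates a uniformly random polynomial of degree less than $j$ at $m$ distinct points, and keeps one bit of each value. The moments of $w\cdot\xi$ up to order $j$ are then those for independent signs. Khintchine's and Hölder's inequalities give (4.3).

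Put $l^2=2\ln(8\min(N_0,1/\eta))$, so that $l^2\le C\ln\min(d,1/\eta)$. Let $w=Z/(l\sqrt m)$. For each value of $\xi$, the variable $w\cdot\xi$ is centered normal with variance $l^{-2}$. Therefore

$$E\Psi(w)\le e^{-l^2/2},\qquad\Pr\{\Psi(w)>0\}\le2N_0e^{-l^2/2}.$$

We use the first bound if $1/\eta\le N_0$ and the second otherwise, obtaining $\Pr\{\Psi(w)>\eta\}\le1/4$. Also $m/2\le|Z|^2\le2m$ with probability at least $3/4$. On both events, $w$ is admissible in the definition of $H$, and $H(\alpha Z/\sqrt m)\ge c_1\alpha/(2l)-\eta$. Since $H\ge0$,

$$h\ge c_1\alpha/(4l)-\eta/2.$$

Take $\alpha=C_2l\eta$ with $C_2$ a large constant. If $\eta_0$ is then small enough and $m$ is large enough, we have $\alpha^2\le\eta$ and $\alpha/\sqrt m\le\eta$. The conclusion of Lemma 4.2 fails, so

$$\operatorname{comp}(\eta,\delta)>\frac m{9q\alpha^2}\ge\frac{cQd}{\eta^2l^2}.$$

Together with (4.8), this proves the theorem. □

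**Corollary 4.4:** *Fix $p>2$ and $0<\iota<1-2/p$. In the range of Theorem 4.3, suppose also that $Q\le d^{1-2/p-\iota}$ and $\ln Q\le\eta^{-\beta}$. Then, with constants depending only on $p$ and $\iota$,*

$$\operatorname{comp}(\eta,\delta)\asymp\frac{\tau^{p/(p-1)}}{\eta^2}\left(\frac d{\ln\min(d,1/\eta)}+\ln\frac1\delta\right).$$

*If the constants may depend on $\tau$, the two extra conditions can be dropped. For fixed $\delta$, the SVM attains this order.*

**Proof:** The first condition gives $\Lambda\ge\iota\ln\min(d,1/\eta)$. The second gives $\Lambda^2\eta^{2-p'}\ln Q\le\Lambda^2\eta^\beta\le C$, so the term containing $\ln Q$ in (4.1) is absorbed by the first term. For fixed $\tau$, both estimates hold automatically with constants depending on $\tau$. Now combine Theorems 4.1 and 4.3. □

For $Q\ge D^{1-2/p}$ we have $\Lambda=1$. The leading terms of our two bounds then differ by at most a factor of order $\ln\min(d,1/\eta)$, and we do not determine the exact order in that range.

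### 4.3 The case $p=2$

The assumption $p>2$ is necessary for the gain.

**Proposition 4.5:** *For $p=2$ there are absolute constants $\tau_0,\eta_0,c>0$ such that $\operatorname{comp}(\eta,\delta)\ge c\tau^2d/\eta^2$ for $d\ge2$, $\tau\ge\tau_0$, $\eta\le\eta_0$ and $\delta\le1/8$.*

**Proof:** The bound (4.8) still holds, so we may assume $m=d-1$ is large. By Kashin (1977), there is an orthogonal matrix $T$ with $|w|_1+|Tw|_1\ge c\sqrt m\,|w|$ for all $w$. Let $\xi$ be uniform on the $2m$ rows $\xi^{(i)}$ of $\sqrt m\,I$ and $\sqrt m\,T$. Then (4.3) holds.

The polytope $\mathcal K=\{w:\max_i|w\cdot\xi^{(i)}|\le1\}$ lies in the unit ball, and $\Psi$ vanishes on it. The map $w\mapsto(w\cdot\xi^{(i)})_i$ multiplies lengths by $\sqrt{2m}$. It sends $\mathcal K$ onto an $m$-dimensional central section of $[-1,1]^{2m}$. Every such section has volume at least $2^m$ (Vaaler, 1979), so $\operatorname{vol}\mathcal K\ge(2/m)^{m/2}$.

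The unit ball $\mathcal B$ has volume at most $(2\pi e/m)^{m/2}$. Urysohn's inequality gives

$$E\max_{w\in\mathcal K}Z\cdot w\ge E|Z|\,(\operatorname{vol}\mathcal K/\operatorname{vol}\mathcal B)^{1/m}\ge c\sqrt m.$$

Thus $h\ge c\alpha$. We conclude from Lemma 4.2 as before, with $\alpha$ a large constant multiple of $\eta$. □

## 5. Scaled families of algorithms

### 5.1 Nonlinear SVM

Theorem 4.1 uses only the dimension of the hypothesis space and its moment ratio. It therefore applies to each member of the scale of polynomial SVM algorithms in Kon (2012, Theorem 6.1).

Let $G_k$ be the polynomials of degree at most $k$, with minimal risk $J_k>0$ and moment ratio $\tau_k$. Let $J_\infty$ be the minimal risk over all functions, and let $e_{\mathrm{alg}}(k)=J_k-J_\infty$. Suppose (4.1) holds with $D=\binom{d+k}k$ and $\tau=\tau_k$. Then with probability at least $1-\delta$, the empirical risk minimizer $\widehat g_k\in G_k$ satisfies

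$$R(\widehat g_k)-J_\infty\le\eta J_k+e_{\mathrm{alg}}(k).$$

### 5.2 Example: two Gaussian classes

We finish by checking that $\tau$ is independent of $d$ in a standard model (cf. Kon, 2012, Section 6.4). Let the classes $y=\pm1$ be equally likely, with laws $N(\mu_\pm,\Sigma_\pm)$. For $g(\mathbf x)=w\cdot\mathbf x+b$, put $s_\pm^2=w^T\Sigma_\pm w$ and $s=\max(s_+,s_-)$. Assume that the classes overlap, in the sense that $|w\cdot(\mu_+-\mu_-)|\le\Delta s$ for all $w$.

The conditional hinge losses have the laws of $(e_\pm+s_\pm\zeta)_+$, where $e_\pm=1\mp g(\mu_\pm)$ and $\zeta$ is standard normal. Hence

$$\|L_g\|_p\le\max(e_+,e_-,0)+Cs,\qquad R(g)\ge\tfrac12\max(e_+,e_-,0),\qquad e_++e_-\ge2-\Delta s.$$

By symmetry we may suppose $s=s_+$. If $e_-\ge s$, then $R(g)\ge s/2$. Otherwise $e_+\ge-(1+\Delta)s$, and $R(g)\ge\frac s2E(\zeta-1-\Delta)_+$. These inequalities show that $J>0$ and that (1.1) holds with $\tau$ depending only on $p$ and $\Delta$.

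For fixed $\Delta$ and $\delta$, and for $d\ge2$ and $\eta\le1/2$, the SVM therefore needs $O\big(d\,\eta^{-2}/\ln\min(d,1/\eta)\big)$ examples, uniformly over such means and covariances.
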